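\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Fully Adaptive Distributionally Robust Control of Finite Systems\\ in Quasi-Polynomial Time:\\ Dirichlet Beliefs of Any Dimension with Polylogarithmic Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Episodic Bayesian methods for stochastic optimal control freeze the posterior while they plan, because dynamic programming over beliefs is exponential in the number of unknown probabilities. We show how to avoid this cost for systems with finitely many states and actions, observed finite-support noise and a Dirichlet belief. The objective is the worst-case normalized cost over a box-type ambiguity set of beliefs, minimized over all history-dependent policies. It includes the Bayes-adaptive and posterior CVaR objectives. Fix the additive accuracy and the risk level. If every Dirichlet parameter exceeds a polylogarithmic threshold, a near-optimal policy can be run in time quasi-polynomial in the numbers of states, actions and support points and in the total count, for every discount factor. For arbitrary Dirichlet parameters, a controller that receives any fixed fraction of extra samples matches the optimum to the same accuracy, in time quasi-polynomial in the size of the system and the effective horizon. With small parameters and a discount factor written in binary, approximation is PSPACE-hard. The algorithm enforces the Bellman flow equations only against low-degree polynomials of the counts, and then acts on random subsamples of its data.
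\end{abstract}

\section{Introduction}
In discounted stochastic optimal control (SOC), the state moves according to $s_{t+1}=g(s_t,a_t,\xi_t)$, where $a_t$ is the action and the $\xi_t$ are i.i.d.\ with distribution $P$. The normalized cost of a policy $\pi$ is
\begin{equation}
V^\pi_P(s)=(1-\gamma)\,\E^\pi_P\Big[\sum_{t\ge0}\gamma^t\,\mathcal C(s_t,a_t,\xi_t)\,\Big|\,s_0=s\Big].
\end{equation}
Suppose that the noise is observed and takes $J$ values, and that the unknown $P$ has a Dirichlet posterior $\mu$ with parameter $\tau$. A Bayes-optimal policy is obtained by dynamic programming on the pair formed by the state and the posterior \cite{rieder,duff}. However, $\binom{T+J}{J}$ posteriors can be reached within $T$ stages.

To avoid this growth, Shapiro et al.\ \cite{shapiro} plan with the current posterior held fixed and re-solve when new data arrive; see also \cite{milz}. Ma et al.\ \cite{ma} turn this scheme into a distributionally robust optimal control (DROC) model by placing a box-type credible region around the Dirichlet mode. They prove consistency and a credibility guarantee for each episode's stationary policy. They leave the belief-state model, and efficient algorithms for it, to future work. The difference matters, since episodic policies can be far from optimal even when the counts are large (Remark~\ref{rem:gap}).

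We study the fully adaptive robust problem
\begin{equation}\label{eq:model}
\OPT=\inf_{\pi\in\Pi}\rho(V^\pi),\qquad
\rho(V^\pi)=\sup\Big\{\int V^\pi_P(s_0)\,\mu'(dP):\ \lambda\le\frac{d\mu'}{d\mu}\le\frac1\alpha\Big\}.
\end{equation}
Here $\Pi$ contains all randomized history-dependent policies, $\mu'$ ranges over probability measures, $\lambda\in[0,1]$ and $\alpha\in(0,1]$. The box constrains the belief, and the same $P$ acts at every stage. For $\alpha=1$, \eqref{eq:model} is the Bayes-adaptive problem. Risk measures of the posterior appear in \cite{wu}. Sharma et al.\ \cite{sharma} treat adaptive problems of the form \eqref{eq:model} for finitely many models, with asymptotic guarantees.

Existing algorithms leave the complexity of \eqref{eq:model} open, even for $\alpha=1$. Methods that enumerate or discretize the posterior parameters \cite{mcx} are exponential in $J$. Sparse sampling \cite{kearns} is exponential in the horizon, and the guarantee for tree search \cite{guez} is asymptotic. Near-Bayesian exploration \cite{kolter} allows polynomially many poor decisions, one of which may be irreversible. Approximation schemes are known for Bayesian stopping \cite{amani} and for POMDPs with listed hidden states and informative observations \cite{golowich,dobson}. Here the hidden variable ranges over a simplex of dimension $J-1$. We know of no earlier algorithm that is subexponential in both $J$ and the horizon.

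We therefore ask (a) whether such an algorithm exists, (b) how the optimal value responds to additional data, and (c) what limits any algorithm. Let $S$ and $A$ be the finite numbers of states and actions, let $\mathcal C\in[0,1]$, and put $n=\sum_j\tau_j$ and $H=1/(1-\gamma)$. Our results are as follows.
\begin{itemize}
\item \textbf{Solution method.} Let $\tau$ be arbitrary, and let the controller see $\eta t$ extra samples of $P$ by stage $t$. Then it can achieve $\OPT+\varepsilon$ with $\exp(O(\Lambda^4/(\eta\alpha^2\varepsilon^2)))$ operations, where $\Lambda=O(\log(SAJH/(\alpha\varepsilon)))$ (Theorem~\ref{thm:aug}). The benchmark $\OPT$ has no extra samples. For $\alpha=1$ the bound is $\exp(O(\Lambda^3/\eta))$, which is quasi-polynomial in $1/\varepsilon$ as well.
\item \textbf{Stability and the main theorem.} Now let $\Lambda$ be defined with $n$ in place of $H$, and suppose that $\min_j\tau_j$ exceeds a constant multiple of $\Lambda^7/(\alpha\varepsilon)^2$. We show that a small fraction of extra data has little value, however large $J$ is (Lemma~\ref{lem:voi}). As a result, a policy in $\Pi$, with no extra samples, achieves $\OPT+\varepsilon$ with $\exp(O(\Lambda^{10}/(\alpha\varepsilon)^6))$ operations, for every $\gamma$ (Theorem~\ref{thm:main}).
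\item \textbf{Lower bound.} For small Dirichlet parameters and $\gamma$ written in binary, it is PSPACE-hard to distinguish $\OPT\le0.1$ from $\OPT\ge0.9$, even with extra samples (Theorem~\ref{thm:hard}). A bound that is free of the horizon thus needs some condition on $\tau$, unless PSPACE has randomized quasi-polynomial algorithms.
\end{itemize}

Section~2 reduces \eqref{eq:model} to weighted Bayes problems. Section~3 gives the algorithm, and Section~4 removes the extra samples. Section~5 proves the lower bound.

We write $|\sigma|=\sum_j\sigma_j$, $\sigma_{\min}=\min_j\sigma_j$ and $p(\sigma)=\sigma/|\sigma|$, and $e_j$ is the $j$th unit vector. The letter $C$ denotes absolute constants that may change from line to line.

\section{Fully Adaptive Bayesian DROC Model}
\begin{assumption}\label{ass}
The state and action sets have $S$ and $A$ elements. The noise takes values in $\{1,\dots,J\}$ with $J\ge2$, and $\xi_t$ is observed after $a_t$ is chosen. The maps $g$ and $\mathcal C\in[0,1]$ are given as tables, and all numerical data are rational.
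\end{assumption}
This assumption is in force throughout.

\subsection{Ambiguity sets of beliefs}
A \emph{belief} is a vector $\sigma\in(0,\infty)^J$. Under $\E_\sigma$, $P$ has law $\mathrm{Dir}(\sigma)$ and all samples are i.i.d.\ with law $P$, given $P$. Samples with count vector $z$ update $\sigma$ to $\sigma+z$. They can be simulated by a P\'olya urn. We write $m_t$ for the counts of $\xi_0,\dots,\xi_{t-1}$. The law of $(m_t)$ does not depend on the policy.

A policy is \emph{$\eta$-augmented} if, before choosing $a_t$, it may see a total of $\eta t$ extra samples that do not enter the dynamics.

The CVaR duality of \cite{ru} gives, for every $[0,1]$-valued function $f$ of $P$,
\begin{equation}\label{eq:dual}
\rho(f)=\min_{y\in[0,1]}\Big\{y+\E_\tau\max\big(\lambda(f-y),\,(f-y)/\alpha\big)\Big\}.
\end{equation}
Thus $\rho$ is a mean--CVaR risk measure. For $\lambda=0$ we have $\mu(f\le\rho(f))\ge1-\alpha$. A bound on $\rho(V^\pi)$ is then an exact credibility guarantee for the learning policy that is actually run.

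\begin{remark}[Loss of episodic policies]\label{rem:gap}
Take $J=2$, $\tau=(n/2,n/2)$ and $\gamma=1-n^{-3}$. One initial action leads to cost $0.9$ forever. The other counts the number $X$ of ones in the next $n^2$ stages. It then leads to cost $1$ forever if $|X-n^2/2|\le n^{4/3}$, and to cost $0$ otherwise. As $n\to\infty$, the second action costs $1-o(1)$ under $P=(1/2,1/2)$. Every episodic policy whose ambiguity set contains this point therefore pays $0.9$. But $P_1$ has posterior spread of order $n^{-1/2}\gg n^{-2/3}$, so $\OPT\to0$ for fixed $\alpha$.
\end{remark}

Fix $\varepsilon\in(0,1/2)$ and put
\[
\beta=\alpha\varepsilon/10,\qquad \Lambda=\log(SAJ\bar H/\beta).
\]
The choice $\bar H=H$ is always allowed, and $\bar H=n$ is allowed when $\tau_{\min}\ge1$.

An \emph{operation} is a rational arithmetic step, a draw from a finite distribution, or the solution of the control problem for one known $P$, which is a linear program. Our policies become stationary after finitely many stages, and we count all operations up to that point. All numbers have length polynomial in the input length and the operation count. The expected running time is therefore polynomial in these two quantities.

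\subsection{Bellman equation and reformulation}
A \emph{weight} is a measurable function $w(P)\in[0,1]$. A \emph{sampler} for $w$ is a procedure that draws samples of $P$ and returns a bit with mean $w(P)$. Running it on an urn gives a bit with mean $\bar w(\sigma)=\E_\sigma w(P)$. Define
\[
V(s,\sigma)=\inf_{\pi\in\Pi}\E_\sigma[w(P)V^\pi_P(s)].
\]
The stage cost of this problem is $c_t=(1-\gamma)w(P)\mathcal C(s_t,a_t,\xi_t)$. Its conditional mean, when the belief is $\sigma$ and the outcome is $j$, is
\[
c(s,a,j,\sigma)=(1-\gamma)\,\mathcal C(s,a,j)\,\bar w(\sigma+e_j).
\]
Hence an optimal policy exists, and
\begin{equation}\label{eq:bellman}
\begin{gathered}
V(s,\sigma)=\min_a\langle p(\sigma),Q(s,a,\sigma)\rangle,\\
Q_j(s,a,\sigma)=c(s,a,j,\sigma)+\gamma V(g(s,a,j),\sigma+e_j)\in[0,1].
\end{gathered}
\end{equation}
Since extra samples $z$ can be ignored,
\begin{equation}\label{eq:info}
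\E_\sigma V(s,\sigma+z)\le V(s,\sigma).
\end{equation}

\begin{definition}
A \emph{planner} takes a sampler for a weight $w$ and implements
\begin{itemize}
\item[(a)] a policy $\pi$, possibly augmented, with $\E_\tau[w(P)V^\pi_P(s_0)]\le V(s_0,\tau)+\beta$;
\item[(b)] a simulator that draws samples of $P$ and returns a bit $Y$ with $\E_\tau\big|\E[Y\mid P]-V^\pi_P(s_0)\big|\le\beta^2$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:fw}
Suppose a planner uses at most $\mathcal T$ operations, with each sampler call counted as one. Then a random mixture $\pi$ of its policies satisfies $\rho(V^\pi)\le\OPT+\varepsilon$ and can be run with $(\mathcal T/\beta)^{O(\beta^{-2}\log(1/\beta))}$ operations.
\end{proposition}
\begin{proof}
We apply the Frank--Wolfe method \cite{fw}. Let
\[
\psi(x)=\max_{\alpha\lambda\le v\le1}(vx-\beta v^2/2),\qquad \Psi(y,f)=\alpha y+\E_\tau\psi(f-y).
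\]
The function $\psi$ is convex, and $\psi'$ is $[0,1]$-valued and $\beta^{-1}$-Lipschitz. By \eqref{eq:dual},
\[
\alpha\rho(f)-\beta/2\le\min_{y\in[0,1]}\Psi(y,f)\le\alpha\rho(f).
\]
Start from $y_1=0$ and the planner's policy for $w\equiv1$. At iteration $i$ we have a number $y_i\in[0,1]$ and a mixture of policies with cost function $f_i(P)$. Average $\lceil\beta^{-4}\rceil$ independent simulations of this mixture to obtain $\bar Y$, and return a bit with mean $\psi'(\bar Y-y_i)$. This is a sampler for a weight $w_i$ with
\[
\E_\tau|w_i-\psi'(f_i-y_i)|\le\beta^{-1}(\beta^2/2+\beta^2)\le2\beta .
\]
Let $f_i'$ be the cost function of the planner's policy for $w_i$. Estimate $\E_\tau w_i$ from $\lceil\beta^{-2}\rceil$ independent bits. Put $y_i'=1$ if the estimate exceeds $\alpha$, and $y_i'=0$ otherwise. Set
\[
(y_{i+1},f_{i+1})=(1-\beta^2)(y_i,f_i)+\beta^2(y'_i,f'_i).
\]

Fix $y\in[0,1]$ and the cost function $f$ of any policy in $\Pi$. The derivative of $\Psi$ at $(y_i,f_i)$ in the direction $(y'_i-y,f'_i-f)$ is at most
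\[
(\alpha-\E_\tau w_i)(y_i'-y)+\E_\tau[w_i(f'_i-f)]+4\beta,
\]
which has mean at most $6\beta$. The step changes $f_i-y_i$ by at most $2\beta^2$, so the Taylor remainder is at most $2\beta^3$. By convexity, $d_i=\E\Psi(y_i,f_i)-\Psi(y,f)$ satisfies $d_{i+1}\le(1-\beta^2)d_i+8\beta^3$, and $d_1\le4$.

After $\lceil\beta^{-2}\log(4/\beta)\rceil$ iterations we have $d_i\le9\beta$, and hence $\E\rho(f_i)\le\rho(f)+10\beta/\alpha$. Convexity of $\rho$ gives the same bound for the policy that includes the randomness of this construction. The sampler for $w_i$ calls only earlier simulators, so each iteration multiplies the operation count by at most $\mathrm{poly}(\mathcal T/\beta)$.
\end{proof}

Our planners eventually switch to certainty equivalence. Let $V_p^*$ be the optimal value for a known distribution $p$, and put
\[
\operatorname{err}(\sigma)=\E_\sigma\max_{\pi,s}|V^\pi_P(s)-V^\pi_{p(\sigma)}(s)|\le1,
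\]
where $\pi$ ranges over deterministic stationary policies. Such policies are optimal when $P$ is known. Therefore both $V(s,\sigma)$ and the weighted cost of an optimal stationary policy for $p(\sigma)$ lie within $\operatorname{err}(\sigma)$ of
\begin{equation}\label{eq:ce}
\bar w(\sigma)V^*_{p(\sigma)}(s).
\end{equation}
The next bound uses a perturbation argument for Markov chains, as in \cite{solan}.

\begin{lemma}\label{lem:ce}
If $\sigma_{\min}\ge1$ and $t\ge1$, then $\E_\sigma(\sigma_j+m_{t,j})^{-1/2}\le2|\sigma|/\sqrt t$. Moreover, for every $\gamma$,
\[
\E_\sigma\operatorname{err}(\sigma+m_t)\le CSJ|\sigma|/\sqrt t .
\]
\end{lemma}
\begin{proof}
Given $P$, the count $m_{t,j}$ is binomial, so $(1+m_{t,j})^{-1}$ has mean at most $1/(tP_j)$. The variable $P_j$ stochastically dominates $\mathrm{Beta}(1,|\sigma|-1)$, whose density is at most $|\sigma|$. Jensen's inequality gives the first claim.

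Let $M$ be the transition matrix of a deterministic stationary policy. By the matrix-forest theorem \cite{forest}, the determinant and cofactors of $(1-\gamma)I+\gamma(I-M)$ are polynomials with nonnegative coefficients, of degree at most $S-1$, in the off-diagonal entries of $M$. So $V^\pi_P(s)$ is a ratio of polynomials in $P$ with nonnegative coefficients and degree at most $S$. Since it lies in $[0,1]$, this implies
\[
|V^\pi_P(s)-V^\pi_p(s)|\le CS\max_j|P_j/p_j-1|.
\]
Under a belief $\sigma'$ with $p=p(\sigma')$, the variance of $P_j/p_j$ is at most $1/\sigma'_j$. Thus $\operatorname{err}(\sigma')\le CS\sum_j(\sigma_j')^{-1/2}$, and the first claim gives the second.
\end{proof}

\section{Subsampled polynomial algorithm}
The algorithm rests on a primal--dual pair of facts. Averaging over extra samples makes every value function nearly a polynomial of low degree. The adjoint operation, discarding samples at random, then turns a solution of the low-degree relaxation into a policy.

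\subsection{Smoothing by extra samples}
The operator $UU^*$ below is the P\'olya level chain, whose polynomial eigenfunctions are known from Khare and Zhou \cite{khare}. We include the short calculation.

\begin{lemma}\label{lem:spec}
Under a belief $\sigma$ with $\nu=|\sigma|$, let $m$ count $t$ samples and let $z$ count $b$ further samples. If $|f|\le1$, the squared $L^2$ distance from $Uf(m)=\E[f(m+z)\mid m]$ to the polynomials in $m$ of degree at most $d$ is at most
\[
\Big(1-\frac{\nu b}{(\nu+t)(t+b)}\Big)^{d}
\]
when $d<t$. It is zero when $d\ge t$.
\end{lemma}
\begin{proof}
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, viewed as functions of $m$. Write $x^{\downarrow k}$ and $x^{\uparrow k}$ for falling and rising factorials, taken as products over coordinates for vectors. For $|\mathbf k|=t$, the function $m^{\downarrow\mathbf k}$ is a multiple of the indicator of $m=\mathbf k$. Thus $\mathcal P_t$ contains all functions.

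Put $M=m+z$. The adjoint of $U$ is $U^*h(M)=\E[h(m)\mid M]$. For $|\mathbf k|=k\le t$,
\[
U^*m^{\downarrow\mathbf k}=\frac{t^{\downarrow k}}{(t+b)^{\downarrow k}}M^{\downarrow\mathbf k},\qquad
U(\sigma+M)^{\uparrow\mathbf k}=\frac{(\nu+t+b)^{\uparrow k}}{(\nu+t)^{\uparrow k}}(\sigma+m)^{\uparrow\mathbf k}.
\]
The first identity holds because $m$ is hypergeometric given $M$. The second is the tower property for the posterior mean of $\prod_jP_j^{k_j}$. Hence $UU^*-\theta_kI$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$, where
\[
\theta_k=\prod_{i<k}\frac{1+b/(\nu+t+i)}{1+b/(t-i)}\le\theta_1^k,\qquad\theta_1=1-\frac{\nu b}{(\nu+t)(t+b)}.
\]
Being self-adjoint, $UU^*$ equals $\theta_kI$ on $\mathcal P_k\ominus\mathcal P_{k-1}$. So $U$ followed by the projection onto $\mathcal P_d^\perp$ has squared norm at most $\theta_1^{d}$.
\end{proof}

\subsection{Control over one block}
A \emph{block} starts from a state $\bar s$ and a belief $\sigma$ and lasts $B$ stages. At its start, the controller receives $b\le B$ extra samples with counts $z$. If $b\ge1$, we require $|\sigma|\ge B/2$. A terminal function $W\in[0,1]$ is available through random bits with mean $W(s,\sigma')$. The \emph{block cost} is
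\[
\E_\sigma\Big[\sum_{t<B}\gamma^tc_t+\gamma^BW(s_B,\sigma+z+m_B)\Big].
\]
Let $\mathcal J^*$ be its minimum over controllers that ignore $z$.

We use a Lagrangian form of approximate linear programming \cite{defarias,desai}. For functions $u=(u_t(s,m))_{t\le B}$, define the residuals
\begin{align*}
\mathcal R^u_t(s,a,m)&=\sum_jp_j(\sigma+m)\big[c(s,a,j,\sigma+m)+\gamma u_{t+1}(g(s,a,j),m+e_j)\big]-u_t(s,m),\quad t<B,\\
\mathcal R^u_B(s,a,m)&=\E[W(s,\sigma+z+m)\mid m_B=m]-u_B(s,m).
\end{align*}
For probability vectors $x_t(\cdot,\cdot\mid m)$ on state--action pairs, put
\[
\mathcal L(x,u)=u_0(\bar s,0)+\sum_{t\le B}\gamma^t\,\E_\sigma\sum_{s,a}x_t(s,a\mid m_t)\,\mathcal R^u_t(s,a,m_t).
\]
With the norm $\|u\|^2=\sum_{t,s}\E_\sigma u_t(s,m_t)^2$, we have
\begin{equation}\label{eq:lip}
|\mathcal L(x,u)-\mathcal L(x,u')|\le2\sum_t\E_\sigma\max_s|u_t-u'_t|(s,m_t)\le2\sqrt{B+1}\,\|u-u'\|.
\end{equation}

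Given an accuracy $\delta\in(0,1)$, set
\[
d=\min\Big\{B,\Big\lceil\frac{12B}{b}\log\frac{2(B+1)\sqrt S}{\delta}\Big\rceil\Big\},\qquad r^2=S(B+1),\qquad Z=4(B+1)^2(J+1)^d,
\]
with $d=B$ if $b=0$. Let $\mathcal H_d$ be the Hilbert space of those $u$ for which every $u_t(s,\cdot)$ has degree at most $d$. Its Gram matrices are rational and are given by the Dirichlet moments.

The \emph{response} $x^u$ is defined by the following sampling rule. Given $t$ and $m$, estimate the term of each $\mathcal R_t^u(s,a,m)$ that does not involve $u$ from $\lceil SA(B+1)^2/\delta^2\rceil$ simulated bits. Compute the other terms exactly, and return a minimizing pair $(s,a)$.

\begin{algorithm}[h]
\caption{$\textsc{Block}(\bar s,\sigma,B,b,W)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Training.} Put $u^1=0$, $h=\delta/Z$ and $I=\lceil r^2Z/\delta^2\rceil$.
\FOR{$i=1,\dots,I$}
\STATE Simulate $\xi_0,\dots,\xi_{B-1}$ under $\sigma$. For each $t\le B$, draw $(\hat s_t,\hat a_t)$ from $x^{u^i}_t(\cdot,\cdot\mid m_t)$.
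\STATE Put $u^{i+1}=u^i+h\nabla^i$, where $\nabla^i\in\mathcal H_d$ represents the linear functional
\[
u\mapsto u_0(\bar s,0)+\sum_{t<B}\gamma^{t+1}u_{t+1}(g(\hat s_t,\hat a_t,\xi_t),m_{t+1})-\sum_{t\le B}\gamma^tu_t(\hat s_t,m_t).
\]
\ENDFOR
\STATE \textbf{Control.} Receive the $b$ extra samples.
\FOR{$t=0,\dots,B-1$}
\STATE Draw $\lceil BS/\delta\rceil$ independent proposals. For each one, choose $i\le I$ uniformly, let $m$ count a uniform $t$-subset of the $t+b$ samples seen in this block, and draw $(s,a)$ from $x^{u^i}_t(\cdot,\cdot\mid m)$.
\STATE Play the action of the first proposal with $s=s_t$, or a fixed default action if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:block}
The expected block cost of Algorithm~\ref{alg} is at most $\mathcal J^*+5\delta$. It uses $\mathrm{poly}(S,A,B,1/\delta,(J+1)^d)$ operations and calls to the samplers for $w$ and $W$.
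\end{proposition}
\begin{proof}
The operation count follows from the description. We bound the cost in three steps.

\emph{Step 1: weak duality.} Take any controller that ignores $z$, and let $x_t(\cdot,\cdot\mid m)$ be the law of $(s_t,a_t)$ given $m_t=m$, with $a_B$ arbitrary. The terms involving $u$ telescope, so $\mathcal L(x,u)$ equals its block cost. Hence $\min_x\mathcal L(x,u)\le\mathcal J^*$ for every $u$.

This minimum is attained by minimizing each residual pointwise. The response loses at most twice the largest estimation error, which is at most $\delta/(B+1)$ per stage in mean. Therefore
\begin{equation}\label{eq:weak}
\mathcal L(x^u,u)\le\mathcal J^*+\delta\quad\text{for all }u.
\end{equation}

\emph{Step 2: training.} The representer of evaluation at $(t,s,m)$ has squared norm $\sum_k\phi_k(m)^2$, where $(\phi_k)$ is an orthonormal basis of the polynomials of degree at most $d$. At $m=m_t$, this has mean at most $(J+1)^d$. Since $\nabla^i$ combines $2B+2$ evaluations, $\E\|\nabla^i\|^2\le Z$. The conditional mean of $\nabla^i$ is the gradient of the affine function $\mathcal L(x^{u^i},\cdot)$ on $\mathcal H_d$.

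Expanding $\|u-u^{i+1}\|^2$, as in online gradient ascent \cite{zinkevich}, gives
\[
\sum_i\langle\nabla^i,u-u^i\rangle\le\frac{\|u\|^2}{2h}+\frac h2\sum_i\|\nabla^i\|^2 .
\]
The centered gradients are martingale differences. Their average has mean norm at most $\sqrt{Z/I}$, and the $i$th has mean zero against $u^i$. With $\bar x=I^{-1}\sum_ix^{u^i}$, \eqref{eq:weak} yields
\begin{equation}\label{eq:regret}
\E\sup_{u\in\mathcal H_d,\ \|u\|\le r}\mathcal L(\bar x,u)\le\mathcal J^*+\delta+\frac{r^2}{2hI}+\frac{hZ}2+r\sqrt{\frac ZI}\le\mathcal J^*+3\delta .
\end{equation}

\emph{Step 3: rounding.} Fix the outcome of training and put $M_t=m_t+z$. The control phase is a Markov policy $\pi_t(a\mid s,M)$. Let $v_t(s,M)\in[0,1]$ be its cost-to-go. Let $v_t(s,a,M)\in[0,1]$ be the cost-to-go when $a$ is played first. By exchangeability, a proposal has law
\[
y_t(s,a\mid M)=\E[\bar x_t(s,a\mid m_t)\mid M_t=M].
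\]
Write $y(s)=\sum_ay_t(s,a\mid M)$ and $k=\lceil BS/\delta\rceil$. In state $s$, the policy plays the default action with probability $(1-y(s))^k$. Otherwise it draws from $y_t(s,\cdot\mid M)/y(s)$. Since $v_t(s,M)=\sum_a\pi_t(a\mid s,M)v_t(s,a,M)$,
\begin{equation}\label{eq:round}
\Big|\sum_{s,a}y_t(s,a\mid M)\big[v_t(s,a,M)-v_t(s,M)\big]\Big|\le\sum_sy(s)(1-y(s))^k\le\frac Sk\le\frac\delta B .
\end{equation}

Now test $\bar x$ against $u^\circ_t(s,m)=\E[v_t(s,M_t)\mid m_t=m]$. The tower property gives $\mathcal R^{u^\circ}_B=0$ and, for $t<B$,
\[
\mathcal R_t^{u^\circ}(s,a,m)=\E[v_t(s,a,M_t)-v_t(s,M_t)\mid m_t=m].
\]
Also $u^\circ_0(\bar s,0)$ is the block cost of $\pi$. Conditioning on $M_t$ and using \eqref{eq:round}, we find that this cost is at most $\mathcal L(\bar x,u^\circ)+\delta$.

Let $u^\bullet$ be the projection of $u^\circ$ onto $\mathcal H_d$, so that $\|u^\bullet\|\le r$. If $d=B$, then $u^\bullet=u^\circ$. Otherwise $b\ge1$, and for $t\le B$ the base in Lemma~\ref{lem:spec} is at most $1-b/(6B)$. Then $\|u^\circ-u^\bullet\|\le re^{-bd/(12B)}$. In both cases \eqref{eq:lip} gives $\mathcal L(\bar x,u^\circ)\le\mathcal L(\bar x,u^\bullet)+\delta$. Inequality \eqref{eq:regret} completes the proof.
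\end{proof}

\subsection{The infinite horizon}
\begin{theorem}[Arbitrary Dirichlet beliefs, with extra samples]\label{thm:aug}
Under Assumption~\ref{ass}, for every $\tau$ and every $\eta\in(0,1]$, an $\eta$-augmented policy with $\rho(V^\pi)\le\OPT+\varepsilon$ can be run with $\exp(O(\Lambda^4/(\eta\beta^2)))$ operations. If $\alpha=1$, then $\exp(O(\Lambda^3/\eta))$ operations suffice.
\end{theorem}
\begin{proof}
We construct a planner with $K$ blocks. Block $\ell\in\{0,\dots,K-1\}$ starts at stage $t_\ell=2^\ell-1$, has length $B_\ell=2^\ell$, and receives $b_\ell=\lfloor\eta B_\ell/4\rfloor$ extra samples. Then $\sum_{i\le\ell}b_i\le\eta t_\ell$. For $\ell\ge1$, the belief at the start of block $\ell$ has total count at least $B_\ell/2$. At stage $T=2^K-1$, the planner switches to an optimal stationary policy for the posterior mean.

Let $G_K(s,\sigma)$ be the quantity \eqref{eq:ce}. For $\ell<K$, block $\ell$ runs $\textsc{Block}(s,\sigma,B_\ell,b_\ell,G_{\ell+1})$, and $G_\ell(s,\sigma)$ denotes its expected block cost. A bit with mean $G_\ell$ is obtained by simulating this run and calling the samplers for $w$ and $G_{\ell+1}$.

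Put $\mathcal E_\ell(\sigma)=\gamma^{T-t_\ell}\E_\sigma\operatorname{err}(\sigma+m)$, where $m$ counts $\sum_{\ell\le i<K}(B_i+b_i)$ samples. We claim that
\begin{equation}\label{eq:upper}
G_\ell(s,\sigma)\le V(s,\sigma)+5(K-\ell)\delta+\mathcal E_\ell(\sigma).
\end{equation}
This holds for $\ell=K$. For the induction step, apply Proposition~\ref{prop:block} and bound $\mathcal J^*$ by using an optimal policy for $V(s,\sigma)$. By \eqref{eq:info}, the block cost of that policy with terminal function $V$ is at most $V(s,\sigma)$.

The weighted cost of the planner is therefore at most
\[
G_0(s_0,\tau)+\mathcal E_0(\tau)\le V(s_0,\tau)+5K\delta+2\mathcal E_0(\tau).
\]
The simulator runs the policy for $T$ stages and replaces the remaining cost by $V^*_p(s_T)$, where $p$ is the posterior mean. Its mean absolute bias is at most $\mathcal E_0(\tau)$.

Some $K=O(\Lambda)$ gives $\mathcal E_0(\tau)\le\beta^2/4$. This follows from $\gamma^T\le e^{-T/H}$ if $\bar H=H$, and from Lemma~\ref{lem:ce} if $\bar H=n$. With $\delta=\beta/(10K)$ we obtain a planner.

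In each block, either $b_\ell\ge\eta B_\ell/8$ or $B_\ell<4/\eta$. So $d=O(\Lambda/\eta)$, and each level of the recursion makes $\exp(O(\Lambda^2/\eta))$ operations and calls. The $K$ levels give $\mathcal T=\exp(O(\Lambda^3/\eta))$. For $\alpha=1$, take $w\equiv1$. In general, apply Proposition~\ref{prop:fw}.
\end{proof}

\section{Stability Analysis}
We now let past observations play the role of the extra samples. Two difficulties arise. Holding data back might be costly, and the current state is correlated with the data held back. Both effects turn out to be governed by $\log(SA)$, with at most logarithmic dependence on $J$.

\subsection{The value of additional samples}
Suppose that $X_1,\dots,X_k$ satisfy $\E e^{\theta X_i}\le e^{v\theta^2}$ for $|\theta|\le\theta_0$. Chernoff's bound and a union bound give the standard inequality
\begin{equation}\label{eq:max}
\E\max_iX_i^2\le C\big(v\log(2k)+\theta_0^{-2}\log^2(2k)\big).
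\end{equation}

\begin{lemma}\label{lem:conc}
Let $\sigma_{\min}\ge\kappa$, $\nu=|\sigma|$ and $p=p(\sigma)$. Let $z$ count $b\le\nu$ samples under $\sigma$.
\begin{itemize}
\item[(i)] If $F(P)\in[0,1]$, then $X=\E_{\sigma+z}F-\E_\sigma F$ satisfies $\E X^2\le b/\nu$, and $\E e^{\theta X}\le e^{\theta^2b/\nu}$ for $|\theta|\le\sqrt\kappa$.
\item[(ii)] If $f\in\mathbb R^J$ has mean $0$ and variance $1$ under $p$, then $\E e^{\theta\langle z,f\rangle}\le e^{3b\theta^2}$ for $|\theta|\le\frac14\sqrt{\kappa/\nu}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i). One sample equal to $j$ changes the posterior mean of $F$ by $f_j=\mathrm{Cov}(F,P_j)/p_j$. Since $\mathrm{Var}\langle P,f\rangle\le\sum_jp_jf_j^2/\nu$,
\[
\sum_jp_jf_j^2=\mathrm{Cov}(F,\langle P,f\rangle)\le\Big(\sum_jp_jf_j^2/\nu\Big)^{1/2}.
\]
So the increment has variance at most $1/\nu$, and $|f_j|\le\sigma_j^{-1/2}\le\kappa^{-1/2}$. The same bounds hold at every later belief. Thus $X$ is a sum of $b$ such martingale increments. The claims follow, using $e^x\le1+x+x^2$ for $|x|\le1$.

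Part (ii). We have $|f_j|\le\sqrt{\nu/\kappa}$, so $|\theta f_j|\le1/4$. Put $y_j=(b/\nu)(e^{\theta f_j}-1)$. Write $P=\Gamma/|\Gamma|$ with independent $\Gamma_j\sim\mathrm{Gamma}(\sigma_j)$. Then $|\Gamma|$ has mean $\nu$ and is independent of $P$. By Jensen's inequality,
\[
\E e^{\theta\langle z,f\rangle}=\E\langle P,e^{\theta f}\rangle^b\le\E e^{\nu\langle P,y\rangle}\le\E e^{\langle\Gamma,y\rangle}=\prod_j(1-y_j)^{-\sigma_j}.
\]
As $|y_j|\le1/2$, the logarithm of the product is at most $\sum_j\sigma_j(y_j+y_j^2)\le b\theta^2+2b\theta^2$.
\end{proof}

The beliefs $\sigma$ and $\sigma+z$ can be almost singular once $b/\nu\gg1/J$. The next lemma shows that their optimal values are nevertheless close. Its proof sums variances along the trajectory, in the spirit of \cite{azar}.

\begin{lemma}[Value of additional samples]\label{lem:voi}
Let $\sigma_{\min}\ge\kappa\ge1$, $\nu=|\sigma|$ and $L=\log(2SAJ\nu)$. Let $z$ count $b\le\nu$ samples. For every weight and every $\gamma$,
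\[
\E_\sigma\max_s\big[V(s,\sigma)-V(s,\sigma+z)\big]^+\le C\sqrt{bL/\nu+L^3/\kappa}.
\]
\end{lemma}
\begin{proof}
Put $\sigma_t=\sigma+m_t$, $p_t=p(\sigma_t)$ and $p_t'=p(\sigma_t+z)$. Then
\[
p'_t-p_t=\frac{z-bp_t}{\nu+t+b},\qquad p_t'\ge p_t/2 .
\]
Let $r_t$ be the least nonnegative number such that $|\langle p_t'-p_t,Q\rangle|\le r_t(\mathrm{Var}_{p_t}Q)^{1/2}$ for all $SA$ vectors $Q=Q(s,a,\sigma_t)$ in \eqref{eq:bellman}. Given $m_t$, these vectors are fixed, and $z$ counts $b$ samples under $\sigma_t$. With $\kappa_t=(\sigma_t)_{\min}$, Lemma~\ref{lem:conc}(ii) and \eqref{eq:max} give
\[
\E r_t^2\le\frac{CbL}{(\nu+t)^2}+\frac{CL^2\,\E\kappa_t^{-1}}{\nu+t}.
\]
For $t\le\nu^5$ we use $\kappa_t\ge\kappa$. For $t>\nu^5$, Lemma~\ref{lem:ce} gives $\E\kappa_t^{-1}\le2J\nu/\sqrt{\kappa t}$. Since $J,\kappa\le\nu$, the quantity $\varrho(z)=\sum_t\E[r_t^2\mid z]$ satisfies
\begin{equation}\label{eq:varrho}
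\E\varrho(z)\le C(bL/\nu+L^3/\kappa).
\end{equation}
It depends on neither the initial state nor the policy.

Fix $s$, condition on $z$, and run an optimal policy for the belief $\sigma+z$. Given the past, $\xi_t$ has law $p_t'$; write $\E_t$ for this conditional expectation. Put $v_t=V(s_t,\sigma_t)$ and
\[
Y_t=Q_{\xi_t}(s_t,a_t,\sigma_t)=c(s_t,a_t,\xi_t,\sigma_t)+\gamma v_{t+1}.
\]
Let $\Sigma_t^2$ be the conditional variance of $Y_t$. As $p_t\le2p_t'$, the corresponding variance under $p_t$ is at most $2\Sigma_t^2$. With $D_t=\sqrt2\,r_t\Sigma_t$, the Bellman equation gives
\begin{equation}\label{eq:drift}
\E_tY_t\ge v_t-D_t .
\end{equation}
Hence $(\E_tY_t)^2\ge v_t^2-2D_t$. By convexity, $Y_t^2\le1-\gamma+\gamma v_{t+1}^2$. Therefore
\[
\Sigma_t^2\le1-\gamma+\gamma\E_tv_{t+1}^2-v_t^2+2D_t .
\]
Put $D=\sum_t\gamma^t\E[D_t\mid z]$. Summing gives $\sum_t\gamma^t\E[\Sigma_t^2\mid z]\le1+2D$. The Cauchy--Schwarz inequality then yields $D^2\le2\varrho(z)(1+2D)$, so $\min\{D,1\}\le\sqrt{6\varrho(z)}$.

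Finally, sum \eqref{eq:drift} with weights $\gamma^t$, and compare its stage costs with those under the belief $\sigma_t+z$. Since $V\in[0,1]$,
\[
V(s,\sigma)-V(s,\sigma+z)\le\sqrt{6\varrho(z)}+(1-\gamma)\sum_t\gamma^t\,\E\big[|\bar w(\sigma_{t+1}+z)-\bar w(\sigma_{t+1})|\bigm|z\big].
\]
The right side does not depend on $s$. Its last term has mean at most $\sqrt{b/\nu}$, by Lemma~\ref{lem:conc}(i) applied given $m_{t+1}$. Now use \eqref{eq:varrho}.
\end{proof}

\subsection{Control without extra samples}
\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let Assumption~\ref{ass} hold, let $\beta=\alpha\varepsilon/10$ and $\Lambda=\log(SAJn/\beta)$, and suppose that
\[
\tau_{\min}\ge C_1\Lambda^7/\beta^2 .
\]
Then, for every $\gamma\in[0,1)$, a policy $\pi\in\Pi$ with $\rho(V^\pi)\le\OPT+\varepsilon$ can be run with $\exp(O(\Lambda^{10}/\beta^6))$ operations. If $\lambda=0$, its true cost is at most $\OPT+\varepsilon$ with posterior probability at least $1-\alpha$.
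\end{theorem}
\begin{proof}
We construct a planner that needs no extra samples. Put
\[
\kappa=\tau_{\min},\qquad R=\lceil C_1\Lambda^3/\beta^2\rceil,\qquad\eta=R^{-2},\qquad\delta=\beta/\lceil C_1\Lambda^2\rceil .
\]
By Lemma~\ref{lem:ce}, we can choose $K=O(\Lambda)$, independently of $C_1$, so that
\begin{equation}\label{eq:K}
\E_\tau\operatorname{err}(\tau+m_t)\le\beta^2/(8K)\quad\text{for all }t\ge2^{K-1}.
\end{equation}
Keep the blocks and the functions $G_\ell$ from the proof of Theorem~\ref{thm:aug}. They are used only in simulation, where extra samples are free. Every belief below has minimum at least $\kappa$ and total count at most $n+2T$. Thus $L\le C\Lambda$ in Lemma~\ref{lem:voi}.

\emph{Step 1: $G_\ell$ is close to $V$.} With terminal function $V$, every controller has block cost at least $\E_\sigma V(s,\sigma+z)$. By Lemma~\ref{lem:voi}, this is at least $V(s,\sigma)-\omega$, where $\omega=C\sqrt{\eta\Lambda+\Lambda^3/\kappa}$. Backward induction gives $G_\ell\ge V-(K-\ell)\omega-\mathcal E_\ell$. Together with \eqref{eq:upper},
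\begin{equation}\label{eq:close}
\max_s|G_\ell(s,\sigma)-V(s,\sigma)|\le K(5\delta+\omega)+\mathcal E_\ell(\sigma).
\end{equation}

\emph{Step 2: the policy.} At the start of block $\ell$, write $B=B_\ell$ and $b=b_\ell$. Divide the latest $Rb\le B/4$ observations into $R$ consecutive groups of size $b$. For $0\le k\le R$, let $\mathcal F_k$ be generated by the first $t_\ell-(R-k)b$ observations, and let $\sigma^k$ be the corresponding belief. Then $\sigma^R$ is the current belief, and $|\sigma^0|\ge B/2$.

Draw $k$ uniformly from $\{1,\dots,R\}$ and run $\textsc{Block}(s_{t_\ell},\sigma^{k-1},B,b,G_{\ell+1})$. Group $k$ serves as the extra samples, and later groups are ignored during this block. At stage $T$, switch to certainty equivalence as before.

\emph{Step 3: the loss in one block.} Define
\[
\Delta_\ell=\E\Big[\sum_{t<B}\gamma^tc_{t_\ell+t}+\gamma^BV(s_{t_{\ell+1}},\tau+m_{t_{\ell+1}})-V(s_{t_\ell},\sigma^R)\Big].
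\]
For each fixed $s$ and $k$, let $\pi_{k,s}$ run the block from $s$ as above. It then continues optimally for the belief obtained by adding the block's observations to $\sigma^k$. This policy is determined by $\mathcal F_k$. Put $\varphi_{k,s}(\sigma)=\E_\sigma[w(P)V_P^{\pi_{k,s}}(s)]$. Continuing optimally for the full belief can only be better, so
\[
\Delta_\ell\le\E\max_s\frac1R\sum_{k=1}^R\big[\varphi_{k,s}(\sigma^R)-V(s,\sigma^R)\big].
\]
The maximum accounts for any dependence of $s_{t_\ell}$ on the data. Write $\bar\varphi_{k,s}=\E[\varphi_{k,s}(\sigma^k)\mid\mathcal F_{k-1}]$ and split the bracket into four terms. We bound the contribution of each.
\begin{itemize}
\item[(i)] $\varphi_{k,s}(\sigma^R)-\varphi_{k,s}(\sigma^k)$. Given $\mathcal F_k$, this is the change in the posterior mean of a fixed function after at most $Rb$ samples. Lemma~\ref{lem:conc}(i) and \eqref{eq:max} give $C\sqrt{R\eta\Lambda+\Lambda^2/\kappa}$.
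\item[(ii)] $\varphi_{k,s}(\sigma^k)-\bar\varphi_{k,s}$. For each $s$, these are bounded martingale differences in $k$. The Azuma--Hoeffding inequality gives $C\sqrt{\Lambda/R}$.
\item[(iii)] $\bar\varphi_{k,s}-V(s,\sigma^{k-1})$. Given $\mathcal F_{k-1}$, group $k$ has exactly the law of the extra samples in Proposition~\ref{prop:block}. So $\bar\varphi_{k,s}$ is the block cost of the algorithm, evaluated with terminal function $V$. Replace $V$ by $G_{\ell+1}$, apply Proposition~\ref{prop:block}, change back, and use \eqref{eq:info}. The error term in \eqref{eq:close} involves at least $2^{K-1}$ samples in total, so \eqref{eq:K} applies. The contribution is at most $5\delta+2K(5\delta+\omega)+\beta^2/(4K)$.
\item[(iv)] $V(s,\sigma^{k-1})-V(s,\sigma^R)$. Lemma~\ref{lem:voi} gives $C\sqrt{R\eta\Lambda+\Lambda^3/\kappa}$.
\end{itemize}

\emph{Step 4: summation.} By telescoping, the weighted cost exceeds $V(s_0,\tau)$ by at most $\sum_\ell\gamma^{t_\ell}\Delta_\ell+2\E\operatorname{err}(\tau+m_T)$. Since $R\eta=1/R$, this is at most
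\[
CK\sqrt{\Lambda/R}+CK^2\big(\delta+\sqrt\Lambda/R+\sqrt{\Lambda^3/\kappa}\big)+\beta^2/2\le C\beta/\sqrt{C_1}+\beta^2/2 .
\]
For large $C_1$ it is at most $\beta$. The simulator is the same as before, and its bias is at most $\beta^2$ by \eqref{eq:K}. The planner uses $\exp(O(\Lambda^3/\eta))=\exp(O(\Lambda^9/\beta^4))$ operations. Proposition~\ref{prop:fw} gives the first claim, and the observation after \eqref{eq:dual} gives the second.
\end{proof}

\section{Hardness for small Dirichlet parameters}
Interactive proofs have been used to show that POMDPs are hard to approximate \cite{lusena}. Here the actions have no influence on what is learned, and the system has only polynomially many states. We let the ranking of the unknown probabilities store the verifier's random challenges.

We use the protocol of Shamir \cite{shamir} in the form given by Shen \cite{shen}. Consider a quantified CNF formula of size $N$ in which each variable occurs at most three times. Deciding its truth is PSPACE-complete, since occurrences can be replaced by existentially quantified copies linked by a cycle of implications. Over $\mathbb F_q$, the protocol has $k=O(N^2)$ rounds. In round $i$, the prover sends a polynomial $h_i$ of degree at most $3$ and then receives a challenge $r_i\in\mathbb F_q$. The protocol has three properties.
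\begin{itemize}
\item The verifier stores $O(1)$ field elements and counters, provided that it can look up challenges already issued. It makes $O(N^2)$ lookups and other steps.
\item If the formula is true, the honest polynomials are accepted for every challenge sequence. The honest polynomial of round $i$ is determined by $r_1,\dots,r_{i-1}$.
\item If the formula is false, acceptance requires that some $h_i$ differs from the honest polynomial but agrees with it at $r_i$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Fix $\alpha$ and $\lambda$. For symmetric Dirichlet beliefs with $\tau_j=J^{-4}$ and $\gamma$ written in binary, it is PSPACE-hard to distinguish the following cases: (a) $\OPT\le0.1$; (b) every $1$-augmented policy has $\rho(V^\pi)\ge0.9$.
\end{theorem}
\begin{proof}
Take $N$ large and a prime $q\in[N^4,2N^4]$. Identify the $J=q$ outcomes with $\mathbb F_q$.

\emph{Separated probabilities.} Write $P=\Gamma/|\Gamma|$ with independent gamma variables of shape $a=q^{-4}$. The density of $\log\Gamma_j$ at $y$ is at most $2a\,e^{ay-e^y}\le2a$. Hence, with probability $1-O(1/q)$,
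\begin{equation}\label{eq:gaps}
q\le|\log(P_j/P_l)|\le2q^5\quad\text{for all }j\ne l .
\end{equation}
We condition on this event. Let $r_i$ be the outcome with the $i$th largest probability $P_{(i)}$. By symmetry, $(r_i)$ is a uniform permutation, independent of $(P_{(i)})$.

\emph{Looking up a challenge.} One draw equals $r_1$ with probability at least $1-qe^{-q}$. The routine $\textsc{Next}(x)$ repeats the following trial. Draw $y$, and restart if $y=x$. Continue drawing until $x$ has appeared $3q^4$ times, in which case return $y$, or until $y$ reappears, in which case restart.

A trial returns $y\ne x$ with probability $P_y\big(P_x/(P_x+P_y)\big)^{3q^4}$. Let $x=r_i$. By \eqref{eq:gaps}, this probability is at least $P_{(i+1)}/2$ for $y=r_{i+1}$, and at most $e^{-q}P_{(i+1)}$ for every other $y$. A trial has expected length at most $1+\sum_yP_y/P_y=q+1$. So $\textsc{Next}(r_i)$ returns $r_{i+1}$ with probability at least $1-2qe^{-q}$, in expected time at most $2(q+1)/P_{(i+1)}$. The system looks up $r_i$ with one draw and $i-1$ calls to $\textsc{Next}$.

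\emph{The instance.} The system runs the verifier and obtains every challenge by a lookup. This needs $q^{O(1)}$ states. The actions are the polynomials of degree at most $3$, and they matter only when a message is due. The first message is due at stage $0$. The cost is $1$ in an absorbing rejecting state and $0$ elsewhere. Put $\gamma=1-2^{-q^6}$.

There are $O(q)$ calls to $\textsc{Next}$. By Markov's inequality and a union bound, under any policy the following holds with probability $1-O(1/q)$: all lookups are correct, and each call that returns $r_i$ takes at most $q^3/P_{(i)}$ stages. On this event, $h_i$ is sent by stage $q^5/P_{(i-1)}$ for each $i\ge2$. The protocol ends by stage $q^6e^{2q^5}$, where the discount is still $1-o(1)$.

If the formula is true, the controller reads the challenges from the observed states and answers honestly. Its expected cost is $o(1)$, so $\OPT\le o(1)/\alpha$.

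Suppose the formula is false. By \eqref{eq:gaps}, the probability that any sample, ordinary or extra, seen by stage $q^5/P_{(i-1)}$ has rank at least $i$ is at most $2q^6e^{-q}$. Condition on the sorted probabilities, the ranks of all samples, the controller's randomness and $r_1,\dots,r_{i-1}$. These determine the run until the first sample of rank at least $i$, while $r_i$ remains uniform on $q-i+1$ values. So, with probability at most $3/(q-k)$, a dishonest $h_i$ is sent before that sample and agrees with the honest polynomial at $r_i$.

The acceptance probability is therefore at most $3k/(q-k)+o(1)=o(1)$. Since $\rho$ is at least the posterior mean, $\rho(V^\pi)\ge1-o(1)$.
\end{proof}

\begin{remark}
Add an action at stage $0$ that leads to cost $1/2$ forever, and take $\alpha=1$. The first decision of any $0.1$-optimal policy then decides the formula with bounded error. Thus the lower bound applies to running a good policy as well as to computing its value.
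\end{remark}

\section{Concluding remarks}
For finite systems with observed noise, the dimension of a Dirichlet belief need not enter the running time exponentially. Once each support point has a polylogarithmic count, the fully adaptive robust problem has a quasi-polynomial approximation scheme for every discount factor. For arbitrary counts and a polynomial horizon, a small fraction of extra samples has the same effect.

These are complexity results. The exponents are large, and we make no claim about practical performance. We have not treated continuous states, or nested models in which an adversary steers the belief. Two questions remain open. The first is whether Theorem~\ref{thm:main} holds whenever $\tau_{\min}\ge1$, a case that Theorem~\ref{thm:aug} covers only with extra samples. The second is whether its running time can be made polynomial.

\begin{thebibliography}{99}\small
\bibitem{amani} A. AmaniHamedani, A. Aouad, S. I\c{s}{\i}k, T. Kesselheim and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.
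\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{forest} P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. \emph{Linear Algebra Appl.}, 356, 2002.
\bibitem{defarias} D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. \emph{Oper. Res.}, 51, 2003.
\bibitem{desai} V. V. Desai, V. F. Farias and C. C. Moallemi. Approximate dynamic programming via a smoothed linear program. \emph{Oper. Res.}, 60, 2012.
\bibitem{dobson} O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
\bibitem{duff} M. O. Duff. \emph{Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes}. PhD thesis, University of Massachusetts Amherst, 2002.
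\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem{golowich} N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. \emph{STOC}, 2023.
\bibitem{guez} A. Guez, D. Silver and P. Dayan. Efficient Bayes-adaptive reinforcement learning using sample-based search. \emph{NeurIPS}, 2012.
\bibitem{kearns} M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{khare} K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem{kolter} J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. \emph{ICML}, 2009.
\bibitem{lusena} C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. \emph{J. Artif. Intell. Res.}, 14, 2001.
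\bibitem{mcx} W. Ma, Z. Chen and H. Xu. A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488, 2024.
\bibitem{ma} W. Ma, Z. Chen, H. Xu and E. Zhou. Adaptive distributionally robust optimal control with Bayesian ambiguity sets. arXiv:2604.06936, 2026.
\bibitem{milz} J. Milz, A. Shapiro and E. Zhou. Stochastic optimal control with side information and Bayesian learning. arXiv:2602.22047, 2026.
\bibitem{rieder} U. Rieder. Bayesian dynamic programming. \emph{Adv. Appl. Probab.}, 7, 1975.
\bibitem{ru} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.
\bibitem{shamir} A. Shamir. IP = PSPACE. \emph{J. ACM}, 39, 1992.
\bibitem{shapiro} A. Shapiro, E. Zhou, Y. Lin and Y. Wang. Episodic Bayesian optimal control with unknown randomness distributions. \emph{Oper. Res.}, 2025.
\bibitem{sharma} A. Sharma, J. Harrison, M. Tsao and M. Pavone. Robust and adaptive planning under model uncertainty. \emph{ICAPS}, 2019.
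\bibitem{shen} A. Shen. IP = PSPACE: Simplified proof. \emph{J. ACM}, 39, 1992.
\bibitem{solan} E. Solan. Continuity of the value of competitive Markov decision processes. \emph{J. Theoret. Probab.}, 16, 2003.
\bibitem{wu} D. Wu, H. Zhu and E. Zhou. A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
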